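# A compactness proof for the bootstrap after randomized selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic and Taylor (2016) showed that a bootstrap p-value adjusted for randomized affine selection is asymptotically uniform, conditionally on selection and uniformly over a nonparametric family. We prove their theorem in about a page. The selection probabilities form an equicontinuous family of functions of the normalized statistic. They therefore converge along a subsequence, and the bootstrap pivot converges with them to an exact Gaussian pivot. Two of the original hypotheses, the selective CLT and the Lipschitz condition on the randomization, turn out to be unnecessary.

The same argument gives the selective CLT for Lipschitz and for Gaussian randomization, and extends the bootstrap to rare selection events. We make explicit two conventions used in the original proofs, and show by example that neither can be dropped.

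## 1. Introduction

In the conditional approach to inference after model selection, a test is calibrated under the law of the data given the selected model (Fithian, Sun and Taylor, 2014; Lee et al., 2016). Suppose that selection depends on a normalized statistic $Z$ and on independent noise. Let $Q(z)$ be the chance of selecting the observed model when $Z=z$. Conditioning turns the law $\mathbb F_n$ of the data into the selective law $\mathbb F_n^*$, where

$$
\frac{d\mathbb F_n^*}{d\mathbb F_n}=\frac{Q(Z)}{\mathbb E\,Q(Z)}. \tag{1}
$$

For Gaussian $Z$ there is an exact pivot under this law. Tian and Taylor (2018) showed that it remains asymptotically uniform for non-Gaussian data, a result known as the selective CLT. Markovic and Taylor (2016), cited below as [MT], extended that result and introduced a bootstrap version of the pivot. The validity of the bootstrap pivot is their main theorem (Section 7 there).

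Their proof treats the bootstrap pivot as a perturbation of the Gaussian one. Four lemmas bound the ratio (1), transfer consistency from $\mathbb F_n$ to $\mathbb F_n^*$, bound the denominator of the pivot from below, and control the estimated nuisance statistic. The conclusion is then drawn from the selective CLT. That in turn is proved by the Lindeberg method of Chatterjee (2005), after estimating three derivatives of the pivot and of the likelihood ratio.

We know of no other proof of the bootstrap theorem. Bi et al. (2017) present a one-dimensional case and refer to [MT] for the general one. For related Gaussian pivots, Panigrahi (2018) uses Stein's method, Liu, Markovic-Voronov and Taylor (2022) combine a Lipschitz selection probability with Wasserstein convergence, and Bakshi et al. (2026) again work with three derivatives.

The closest earlier argument is in Section A.2 of [MT], which follows Tibshirani et al. (2018). It handles the Gaussian pivot by continuous mapping, assuming that the parameter and the selection region converge. Our observation is that only the function $Q/Q(0)$ has to converge, and that along a subsequence it always does.

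The other ingredients are borrowed. Proving uniformity along subsequences is standard (Andrews, Cheng and Guggenberger, 2020), and Fry (2026) uses a similar compactness step for distance functions of parameter sets. Viewing the bootstrap as a continuity question on a space of distributions goes back to Bickel and Freedman (1981). The normalization by $Q(0)$ and inequality (8) below appear in [MT].

### 1.1. Contributions of this paper

**(T1) Selective bootstrap.** We give a short proof of the main theorem of [MT] (Theorem 5). It does not assume the selective CLT, and it allows any randomization with a density.

**(T2) Rare selection events.** With Lipschitz randomization and exponential moments, the same proof needs no restriction on the parameter or the region (Theorem 6). The selective CLT for Lipschitz randomization is a special case (Corollary 2).

**(T3) Gaussian randomization.** After an exponential tilt, the argument gives the selective CLT at distance $o(n^{1/4})$ from the selection region (Theorem 4). The range stated in [MT] is $o(\log n)$.

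Two hypotheses of [MT] must be read as their proofs use them. "Local alternatives" means that $Q(0)$ is bounded below. For rare events, the remainder of an asymptotically linear statistic must be absent or controlled. Without these readings the statements are false; see Remarks 1 and 3.

### 1.2. Outline

Section 2 shows the idea in one dimension, and Section 3 fixes notation. Sections 4 and 5 state the results for the Gaussian and bootstrap pivots. The supplement contains all proofs. The main theorem and its proof can be read from Sections 3, 5.1 and A alone.

## 2. Simple example: a mean reported after randomized thresholding

Suppose a sample mean is reported only if $\sqrt n\,\bar y+\omega>b$, with $\omega$ standard logistic. Put $Z=\sqrt n(\bar y-\mu)$ and $\beta=b-\sqrt n\mu$. Then

$$
Q(z)=\frac1{1+e^{\beta-z}},\qquad q(z):=\frac{Q(z)}{Q(0)}=\frac{1+e^{\beta}}{1+e^{\beta-z}}.
$$

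The bootstrap pivot is the proportion of replicates $T^*=\sqrt n(\bar y^*-\bar y)$ with $|T^*|\ge|Z|$, each counted with weight $q(T^*)$. By (1), selection weights $Z$ by the same function.

The parameter $\beta$ is unbounded, but every sequence of weights has a convergent subsequence: $q(z)\to1$ as $\beta\to-\infty$, and $q(z)\to e^z$ as $\beta\to\infty$. In the limit along such a subsequence, $Z$ and $T^*$ follow the same reweighted normal law, so the rank of $|Z|$ among the replicates is uniform. In general the limiting weights have no formula, but the proof only needs them to exist.

## 3. General setup

### 3.1. Selection and linear decomposition

The sample has law $\mathbb F_n$ in a family $\mathcal F_n$. A statistic $D\in\mathbb R^p$ estimates $\mu=\mu(\mathbb F_n)$, and the target is $A^T\mu$ for a fixed $A\in\mathbb R^{p\times a}$. Write $Z=\sqrt n(D-\mu)$ and $\Delta=\sqrt n\mu$. All dimensions are fixed, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.

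The randomization $\omega\in\mathbb R^d$ is independent of the data, with fixed law $\mathbb G$ and density $g$. The selection event, assumed to have positive probability, is

$$
\{\sqrt nA_MD+\omega\in H_M\}.
$$

The matrix $A_M$ and the Borel set $H_M$ are nonrandom and may depend on $n$. Several independently randomized queries fit this form after stacking. Formula (1) holds with

$$
Q(z)=\int_{H_M-A_M\Delta}g(w-A_Mz)\,dw. \tag{2}
$$

Let $G\sim\mathcal N_p(0,\Sigma)$, where $\Sigma_A=A^T\Sigma A$ is invertible, and put

$$
C=\Sigma A\Sigma_A^{-1},\qquad \nu=\mathcal N_a(0,\Sigma_A).
$$

### 3.2. One formula for both pivots

Fix a function $r$ on $\mathbb R^a$ that is either a norm or a nonzero linear functional. Its level sets are $\nu$-null. For a weight $q\ge0$, a matrix $\Gamma\in\mathbb R^{p\times a}$ and a probability measure $\pi$ on $\mathbb R^a$, define

$$
\Pi_q(z,\Gamma,\pi)=
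\frac{\int \mathbb I\{r(t)\ge r(A^Tz)\}\;q\big(z+\Gamma(t-A^Tz)\big)\,\pi(dt)}
{\int q\big(z+\Gamma(t-A^Tz)\big)\,\pi(dt)}, \tag{3}
$$

with $0/0=0$. Multiplying $q$ by a positive constant does not change $\Pi_q$.

Let $\widehat\nu$ be the bootstrap law of $T^*=\sqrt nA^T(D^*-D)$ given the data. Let $\widehat C$ be computed like $C$ from a covariance estimate $\widehat\Sigma$, and set it to zero if $A^T\widehat\Sigma A$ is singular. The bootstrapped selection event of [MT] is

$$
\sqrt nA_M(I-\widehat CA^T)D+A_M\widehat C(T^*+\sqrt nA^T\mu)+\omega\in H_M.
$$

Given the data and $T^*$, it has probability $Q(Z+\widehat C(T^*-A^TZ))$. The plugin Gaussian pivot and the bootstrap pivot are therefore

$$
\mathcal P^G=\Pi_Q(Z,C,\nu),\qquad \mathcal P^B=\Pi_Q(Z,\widehat C,\widehat\nu). \tag{4}
$$

In [MT], $r(t)=|t|$ for $\mathcal P^B$ and $r(t)=|\Sigma_A^{-1/2}t|$ for $\mathcal P^G$. For Gaussian randomization they take $a=1$ and $r(t)=t$.

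We call a pivot $\mathcal P$ *uniformly valid* if

$$
\lim_{n\to\infty}\ \sup_{\mathbb F_n\in\mathcal F_n}\ \sup_{t\in[0,1]}\big|\mathbb F_n^*\{\mathcal P\le t\}-t\big|=0. \tag{5}
$$

### 3.3. Assumptions

Each result names the conditions it uses from this list.

- **(CLT)** Before selection, $\sup_{\mathbb F_n\in\mathcal F_n}\sup_{t\in\mathbb R^p}|\mathbb F_n\{Z\le t\}-\mathbb P\{G\le t\}|\to0$. This follows from the standing asymptotic linearity assumption of [MT].
- **(NA)** $\sup_n\|A_M\|<\infty$.
- **(LA)** Local alternatives: $\liminf_n\inf_{\mathbb F_n\in\mathcal F_n}Q(0)>0$.
- **(Lip)** The density $g$ is positive and $\log g$ is Lipschitz.

**Remark 1.** In [MT], (LA) is printed as a bound on $\rho=\operatorname{dist}(0,H_M-A_M\Delta)$. It is used once, in their "Lower bound" lemma, to keep $Q(0)$ away from zero. We take that inequality as the definition. Under (Lip), the two forms are equivalent for nondegenerate polyhedral regions, including every orthant $\{x\ge b_M\}$ (Lemma 10). For regions that degenerate with $n$, the distance bound alone does not imply the bootstrap theorem (Example 11).

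## 4. Selective CLT

### 4.1. Lipschitz randomization

When selection is rare, the weight $Q/Q(0)$ can be large, and the tails of $Z$ matter.

- **(Exp)** For every $\lambda>0$, $\limsup_n\sup_{\mathbb F_n\in\mathcal F_n}\mathbb E\,e^{\lambda|Z|}<\infty$.

By Lemma 9, this holds if $D$ is the average $\bar\xi$ of i.i.d. vectors $\xi_i$ with mean $\mu$ that satisfy the moment condition of [MT]:

- **(MGF)** For some $\tau>0$, $\sup_n\sup_{\mathbb F_n\in\mathcal F_n}\mathbb E\,e^{\tau|\xi_1-\mu|}<\infty$.

**Corollary 2 (Selective CLT, Lipschitz case).** *Under (CLT), (NA), (Lip) and (Exp), the pivot $\mathcal P^G$ is uniformly valid.*

This is the case $(\widehat\Sigma,\widehat\nu)=(\Sigma,\nu)$ of Theorem 6. No higher derivatives of $\log g$ are required, so Laplace noise is covered. Compactness gives no rate. Section B.3 separately recovers the $n^{-1/2}$ rate of [MT] from a known Wasserstein bound.

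**Remark 3.** The selective CLTs in [MT] are stated for $D=\bar\xi+o_P(n^{-1/2})$ and proved for $D=\bar\xi$. With an arbitrary remainder they fail (Example 12). Lemma 9 allows a remainder with exponential moments, a type of condition also imposed by Bakshi et al. (2026). Under (LA), Theorem 5 allows any $o_P(n^{-1/2})$ remainder.

### 4.2. Gaussian randomization

Here $D=\bar\xi$. The pivot is computed from the true covariance $\Sigma_n=\operatorname{Var}\xi_1$, which is the one used in the Gaussian comparison of [MT]. We assume $\Sigma_n\to\Sigma$ uniformly over $\mathcal F_n$.

**Theorem 4 (Selective CLT, Gaussian case).** *Let $\mathbb G=\mathcal N_d(0,\sigma^2I)$, let $H_M$ be convex, and let $r$ be linear. Assume (MGF), (NA) and*

$$
\sup_{\mathbb F_n\in\mathcal F_n}\log\frac1{Q(0)}=o(\sqrt n). \tag{6}
$$

*Then $\mathcal P^G$ is uniformly valid.*

For the orthants considered in [MT], Lemma 10 gives $\log(1/Q(0))=O(1+\rho^2)$. Thus $\rho=o(n^{1/4})$ suffices, and the data need not be sub-Gaussian.

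## 5. Bootstrap after selection

### 5.1. The main theorem

The remaining hypotheses concern the law before selection. Convergence in probability is uniform over $\mathcal F_n$.

- **(Var)** $\|\widehat\Sigma-\Sigma\|\to0$ in probability.
- **(B)** The supremum distance between the distribution functions of $\widehat\nu$ and $\mathcal N_a(0,A^T\widehat\Sigma A)$ tends to zero in probability.

**Theorem 5 (Bootstrap after selection).** *Under (CLT), (NA), (LA), (Var) and (B), the pivot $\mathcal P^B$ is uniformly valid.*

This is the theorem of [MT] without their assumption (Lip) and without their assumption (P) that $\mathcal P^G$ is uniformly valid. The measure $\widehat\nu$ can be any data-dependent law satisfying (B). Taking $(\widehat\Sigma,\widehat\nu)=(\Sigma,\nu)$ shows that (P) is itself a consequence.

### 5.2. Rare selection events

To remove (LA), we ask for the bootstrap counterpart of (Exp).

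- **(BExp)** For every $\lambda>0$, $\int e^{\lambda|t|}\,\widehat\nu(dt)=O_P(1)$ uniformly over $\mathcal F_n$.

**Theorem 6 (Bootstrap after rare selection).** *Under (CLT), (NA), (Lip), (Var), (B), (Exp) and (BExp), the pivot $\mathcal P^B$ is uniformly valid.*

For a sample mean satisfying (MGF), both moment conditions hold for Efron's bootstrap and for the wild bootstrap with normal multipliers (Lemma 9). In that case neither form of local alternatives is needed.

## 6. Conclusion

The Gaussian and bootstrap pivots are values of one functional, and randomization confines its weight argument to a relatively compact family. Uniform validity thus reduces to exactness for Gaussian data. Local alternatives and exponential moments serve only to justify limits under an integral sign. The compactness argument relies on the dimensions being fixed.

---

# SUPPLEMENT

## A. Proof of the main theorem

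We use the Arzelà–Ascoli theorem and Skorokhod's representation. The latter says that random elements of a separable metric space that converge in distribution have copies that converge almost surely (Billingsley, 1999, Theorem 6.7). The probability measures on $\mathbb R^a$ form such a space under weak convergence.

The first lemma is the usual exactness of the Gaussian pivot.

**Lemma 7 (Exact pivot).** *Let $q\ge0$ satisfy $0<\mathbb E\,q(G)<\infty$. Under the law reweighted by $q(G)/\mathbb E\,q(G)$, the variable $\Pi_q(G,C,\nu)$ is uniform on $[0,1]$.*

**Proof.** The jointly Gaussian vectors $T=A^TG\sim\nu$ and $N=G-CT$ are uncorrelated, hence independent. After reweighting, the law of $T$ given $N$ is proportional to $q(N+Ct)\,\nu(dt)$. Under this conditional law $r(T)$ has no atoms, and $\Pi_q(G,C,\nu)$ is its survival function evaluated at $r(T)$. It is therefore uniform given $N$. ∎

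**Proposition 8 (Limit of reweighted pivots).** *Let $(Z_n,C_n,\nu_n)$ converge in distribution to $(G,C,\nu)$. Let $q_n:\mathbb R^p\to[0,K]$ be nonrandom and equicontinuous on every ball, with $q_n(0)=1$. Put $P_n=\Pi_{q_n}(Z_n,C_n,\nu_n)$. Then for every continuous $h$ on $[0,1]$,*

$$
\frac{\mathbb E[h(P_n)\,q_n(Z_n)]}{\mathbb E\,q_n(Z_n)}\longrightarrow\int_0^1h(u)\,du. \tag{7}
$$

**Proof.** It suffices to show that every subsequence has a further subsequence along which (7) holds. By Arzelà–Ascoli we may assume that $q_n\to q$ locally uniformly. The limit is continuous with $q(0)=1$, so $\mathbb E\,q(G)>0$. By Skorokhod we may also assume that $(Z_n,C_n,\nu_n)\to(G,C,\nu)$ almost surely.

Fix an outcome where this convergence holds. On an auxiliary space choose $T_n\sim\nu_n$ and $T\sim\nu$ with $T_n\to T$ almost surely. Since $r(T)$ has no atoms, almost surely on that space

$$
q_n\big(Z_n+C_n(T_n-A^TZ_n)\big)\to q\big(G+C(T-A^TG)\big),
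$$

$$
\mathbb I\{r(T_n)\ge r(A^TZ_n)\}\to\mathbb I\{r(T)\ge r(A^TG)\}.
$$

By bounded convergence, the numerator and denominator of $P_n$ converge to those of $P=\Pi_q(G,C,\nu)$.

If $q(G)>0$, the limiting denominator is positive: its integrand is continuous and equals $q(G)$ at $t=A^TG$, and $\nu$ has full support. Then $P_n\to P$, and so

$$
h(P_n)\,q_n(Z_n)\to h(P)\,q(G).
$$

This limit also holds if $q(G)=0$, because $h$ is bounded.

By bounded convergence over the outcomes, the left side of (7) tends to $\mathbb E[h(P)q(G)]/\mathbb E\,q(G)$. Lemma 7 identifies this as $\int_0^1h$. ∎

**Proof of Theorem 5.** It suffices to prove that $\mathcal P^B$ converges in distribution to $\mathrm{Unif}[0,1]$ under $\mathbb F_n^*$, for every sequence $\mathbb F_n\in\mathcal F_n$. Indeed, convergence to a continuous distribution function is uniform in $t$, and $\mathbb F_n$ can be chosen within $1/n$ of the supremum in (5).

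Fix such a sequence. By (Var) and (B), $\widehat C\to C$ and $\widehat\nu\to\nu$ in probability. These limits are constant, so (CLT) gives $(Z,\widehat C,\widehat\nu)\to(G,C,\nu)$ in distribution.

Put $q_n=Q/Q(0)$. By (LA), these functions are uniformly bounded for large $n$. They are also equicontinuous: (2) gives

$$
|Q(z)-Q(z')|\le\int\big|g\big(w-A_M(z-z')\big)-g(w)\big|\,dw,
$$

the matrices $A_M$ are bounded, and translation is continuous in $L^1$. Proposition 8 applies. By (1) and (4), the left side of (7) is the expectation of $h(\mathcal P^B)$ under $\mathbb F_n^*$. ∎

## B. Proofs for Lipschitz randomization

### B.1. Proof of Theorem 6 and Corollary 2

Apply (Lip) and (NA) under the integral in (2). This gives a constant $L>0$ such that

$$
Q(z)\le e^{L|z-z'|}\,Q(z')\qquad\text{for all }z,z'. \tag{8}
$$

Thus the functions $q_n=Q/Q(0)$ are equicontinuous on every ball, and $q_n(z)\le e^{L|z|}$. In Section A, their boundedness served only to justify two passages to the limit and to make $\mathbb E\,q(G)$ finite. Finiteness is clear here. For the two limits it is enough to bound second moments, which gives uniform integrability.

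For the limit over the outcomes, $\mathbb E\,q_n(Z_n)^2\le\mathbb E\,e^{2L|Z_n|}$ is eventually bounded by (Exp).

For the limit on the auxiliary space, let $V_n=\int e^{2L(\|C\|+1)|t|}\,\nu_n(dt)$. By (BExp), $V_n=O_P(1)$. By Prokhorov's theorem we may pass to a subsequence along which $(Z_n,C_n,\nu_n,V_n)$ converges in distribution, with a finite last coordinate in the limit. Apply Skorokhod's representation to this quadruple. Then $V_n$ is still the same function of $\nu_n$, and it converges almost surely. For almost every outcome and all large $n$,

$$
\int q_n\big(Z_n+C_n(t-A^TZ_n)\big)^2\,\nu_n(dt)\le e^{2L|Z_n-C_nA^TZ_n|}\,V_n,
$$

and the right side is bounded. This proves Theorem 6.

The choice $(\widehat\Sigma,\widehat\nu)=(\Sigma,\nu)$ satisfies (Var), (B) and (BExp), and gives Corollary 2. ∎

### B.2. Checking the moment conditions

**Lemma 9 (Exponential moments).** *Assume (MGF).*

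*(a) If $D=\bar\xi+R$, and $\sqrt nR$ satisfies the bound in (Exp) in place of $Z$, then (Exp) holds.*

*(b) If $D=\bar\xi$, then (BExp) holds for Efron's bootstrap and for the wild bootstrap with standard normal multipliers.*

**Proof.** Since $e^{\lambda|z|}\le\sum_{u\in\{\pm\lambda\}^p}e^{u^Tz}$, it suffices to bound moment generating functions at each fixed $u$. For centered i.i.d. real variables $Y_i$, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives

$$
\mathbb E\exp\Big(n^{-1/2}\sum_{i=1}^nY_i\Big)\le\exp\Big(\tfrac12\,\mathbb E\big[Y_1^2e^{|Y_1|/\sqrt n}\big]\Big). \tag{9}
$$

(a) Take $Y_i=u^T(\xi_i-\mu)$. By (MGF), the right side is uniformly bounded once $|u|/\sqrt n\le\tau/2$. Cauchy–Schwarz then handles the remainder.

(b) Let $s^2=n^{-1}\sum_i|\xi_i-\bar\xi|^2$, which has uniformly bounded expectation. For Efron's bootstrap apply (9), given the data, to $Y_i=u^T(\xi_i^*-\bar\xi)$. Since $|Y_i|\le\sqrt n\,|u|s$, the bound is at most $\exp(\frac12|u|^2s^2e^{|u|s})=O_P(1)$. With normal multipliers $\alpha_i$, the conditional moment generating function of $n^{-1/2}\sum_i\alpha_i(\xi_i-\bar\xi)$ is at most $\exp(\frac12|u|^2s^2)$. ∎

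### B.3. The rate for a sample mean

Nothing else depends on this subsection. Let $D=\bar\xi$ with $\operatorname{Var}\xi_1=\Sigma$, and assume (MGF), (Lip) and (NA). We show that for Lipschitz $h$, uniformly over $\mathcal F_n$,

$$
\mathbb E_{\mathbb F_n^*}h(\mathcal P^G)=\int_0^1h+O(n^{-1/2}).
$$

Put $q=Q/Q(0)$. Let $S(x,N)$ be the probability of $\{r(t)\ge x\}$ under the law proportional to $q(N+Ct)\,\nu(dt)$. By (8), $\log S$ is $2L$-Lipschitz in $N$. Since $S\le1$, so is $S$.

Also by (8), that law has $\nu$-density at most $e^{L|Ct|}/\int e^{-L|Cs|}\nu(ds)$. Its Lebesgue density therefore has a fixed Gaussian envelope. Hence $r(t)$ has a uniformly bounded density, and $S$ is uniformly Lipschitz in $x$.

It follows that $\Pi_q(z,C,\nu)=S(r(A^Tz),\,z-CA^Tz)$ is uniformly Lipschitz in $z$. The function $f(z)=\big(h(\Pi_q(z,C,\nu))-\int_0^1h\big)\,q(z)$ thus satisfies

$$
|f(z)-f(z')|\le K|z-z'|\big(e^{L|z|}+e^{L|z'|}\big)
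$$

for a constant $K$, and $\mathbb E f(G)=0$ by Lemma 7.

Theorem 1 of Bonis (2020) couples a standardized i.i.d. sum with a standard Gaussian vector at $L^2$ distance $O(n^{-1/2})$, with a constant depending only on the dimension and the fourth moment. Apply it to $Z$ in the range of $\Sigma$. Cauchy–Schwarz and (Exp) give $\mathbb Ef(Z)=O(n^{-1/2})$. Finally, divide by $\mathbb E\,q(Z)\ge e^{-L\sqrt{\operatorname{tr}\Sigma}}$. ∎

## C. Proof for Gaussian randomization

We use Cramér's exponential change of measure to reduce Theorem 4 to Proposition 8. Fix a sequence $\mathbb F_n\in\mathcal F_n$, and let $C_n,\nu_n$ be computed from $\Sigma_n$.

**The weight.** Let $\psi=\log Q$, a smooth function. A convolution of log-concave functions is log-concave (Prékopa, 1973), so $\psi$ is concave. By (2), $\psi(z)+|A_Mz|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, hence convex. By (NA) there is therefore a constant $\kappa>0$ with

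$$
-\kappa I\preceq\nabla^2\psi\preceq0. \tag{10}
$$

Let $x_0$ maximize $\psi(\Sigma_n^{1/2}x)-|x|^2/2$. Put $m=\Sigma_n^{1/2}x_0$ and $\theta=\nabla\psi(m)$. Then $m=\Sigma_n\theta$ and $\psi(m)\ge\psi(0)$. By (10),

$$
0\ge\psi(m+\theta/\kappa)\ge\psi(0)+|\theta|^2/(2\kappa),
$$

so (6) gives $|\theta|^2=o(\sqrt n)$. Define

$$
q_n(u)=e^{-\theta^Tu}\,Q(m+u)/Q(m).
$$

Then $q_n(0)=1$, and (10) gives $q_n\le1$ and $|\nabla q_n(u)|\le\kappa|u|$.

**The data.** Let $\widetilde{\mathbb F}_n$ have density proportional to $e^{\theta^TZ}$ with respect to $\mathbb F_n$, and put $U=Z-m$. Then $d\mathbb F_n^*/d\widetilde{\mathbb F}_n$ is proportional to $q_n(U)$.

Under $\widetilde{\mathbb F}_n$ the $\xi_i$ are i.i.d., each tilted by $\theta/\sqrt n\to0$. By (MGF), their centered third absolute moments are bounded. Also, the cumulant generating function $\Lambda$ of $\xi_1-\mu$ under $\mathbb F_n$ has uniformly bounded third derivatives near zero. Hence

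$$
\widetilde{\mathbb E}Z=\sqrt n\,\nabla\Lambda(\theta/\sqrt n)=\Sigma_n\theta+O(|\theta|^2/\sqrt n)=m+o(1),
$$

and the tilted covariance is $\nabla^2\Lambda(\theta/\sqrt n)\to\Sigma$. By Lyapunov's CLT, $U\to G$ in distribution under $\widetilde{\mathbb F}_n$.

**The pivot.** Substitute $t=A^Tm+s$ in (3). Up to factors free of $s$, the weight becomes $e^{\theta^TC_ns}\,q_n(U+C_n(s-A^TU))$. Because $m=\Sigma_n\theta$, the Gaussian measure becomes a constant multiple of $e^{-\theta^TC_ns}\,\nu_n(ds)$. The exponentials cancel. Since $r$ is linear, the indicator becomes $\mathbb I\{r(s)\ge r(A^TU)\}$. Thus

$$
\mathcal P^G=\Pi_{q_n}(U,C_n,\nu_n),
$$

and Proposition 8, applied under $\widetilde{\mathbb F}_n$, proves Theorem 4. ∎

## D. The two conventions

### D.1. Local alternatives

**Lemma 10 (Nondegenerate polyhedra).** *Let $H_M=\Psi_nH+b_n$, where $H$ is a fixed polyhedron with nonempty interior, the norms $\|\Psi_n\|$ and $\|\Psi_n^{-1}\|$ are bounded, and $b_n$ is arbitrary. There are constants $c,R>0$ such that*

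$$
c\inf_{|w|\le\rho+R}g(w)\ \le\ Q(0)\ \le\ \mathbb G\{|\omega|\ge\rho\}.
$$

*In particular, if $g$ is positive and continuous, (LA) holds exactly when $\rho$ is uniformly bounded for large $n$.*

**Proof.** The upper bound is immediate. Write $H=H_0+V$, with $H_0$ a polytope and $V$ a convex cone, and fix a ball $B\subset H$. If $x=x_0+v\in H$, then $B+v$ lies in $H$ and within distance $\operatorname{diam}(H_0\cup B)$ of $x$. So there are $c,R>0$ such that $H_M$ has volume at least $c$ within distance $R$ of each of its points. Apply this at the point nearest to $A_M\Delta$. ∎

**Example 11 (A distance bound alone is not enough).** Let the data $S_i$ be i.i.d. standard normal. Take $p=a=1$, $A=\widehat\Sigma=1$, $\mu=0$, $r(t)=|t|$ and

$$
D=\bar S+n^{3/2}\,\mathbb I\{S_1=S_2\}.
$$

Almost surely $D=\bar S$, so $\mathcal P^G$ is exactly uniform by Lemma 7. Under Efron's bootstrap,

$$
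T^*=\sqrt n(\bar S^*-\bar S)+n^2\,\mathbb I\{S_1^*=S_2^*\}.
$$

The tie has bootstrap probability $1/n$, so (B) follows from the bootstrap CLT for a mean.

Let $\omega$ have two independent standard Laplace coordinates. Take $A_M=(1,0)^T$ and the wedge $H_M=\{(x,y):0\le y\le x/n^2\}$. Then $\rho=0$, and every printed hypothesis of the theorem in [MT] holds. For a constant $c_0>0$,

$$
Q(z)\le\frac{|z|+1}{2n^2}\ \text{ for all }z,\qquad Q(z)\ge c_0\ \text{ for }z\ge n^2/2.
$$

The event $\{\max_i|S_i-\bar S|\le n\}$ is independent of $Z$, so its probability tends to one under $\mathbb F_n^*$ as well. On this event, for $n\ge4$, a tie forces $T^*\ge n^2/2$. The denominator of $\mathcal P^B$ is then at least $c_0/n$, and

$$
1-\mathcal P^B\le\frac{|Z|+1}{2c_0n}.
$$

By (8) with $L=1$, $\mathbb E_{\mathbb F_n^*}|Z|\le\mathbb E[|G|e^{|G|}]/\mathbb E\,e^{-|G|}<\infty$. Hence $\mathcal P^B\to1$ in $\mathbb F_n^*$-probability.

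### D.2. The remainder

**Example 12 (An uncontrolled remainder).** Again let the $S_i$ be standard normal, now with $p=a=d=1$, $A=A_M=1$ and $\mu=0$. Put $b_n=\sqrt{\log n}$ and $H_M=[b_n,\infty)$. For $n\ge3$, let $E_n$ be an event of probability $1/b_n$ determined by $S_1-S_2$, and so independent of $\bar S$. Define $D$ by

$$
Z=\sqrt n\,\bar S+b_n\,\mathbb I_{E_n}.
$$

Then $D=\bar S+o_P(n^{-1/2})$ and $\rho=o(\log n)$.

Let $\omega$ be standard logistic or standard normal. Selection has probability at least $1/(2b_n)$, so

$$
\mathbb F_n^*\{Z\le3b_n/4\}\le2b_n\,\mathbb P\{\omega\ge b_n/4\}\to0.
$$

When $Z>3b_n/4$, both the upper-tail and the two-sided pivot satisfy

$$
\mathcal P^G\le\frac{\mathbb P\{|G|\ge3b_n/4\}}{\mathbb P\{G+\omega\ge b_n\}}.
$$

The numerator is at most $2e^{-9b_n^2/32}$. The denominator is at least $e^{-b_n}/4$ for logistic noise, and equals $e^{-(1+o(1))b_n^2/4}$ for normal noise. In both cases $\mathcal P^G\to0$ in $\mathbb F_n^*$-probability.

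## References

Andrews, D. W. K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. *J. Econometrics* 218, 496–531.

Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Bi, N., Markovic, J., Xia, L. and Taylor, J. (2017). Inferactive data analysis. arXiv:1707.06692.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178, 827–860.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

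Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Liu, S., Markovic-Voronov, J. and Taylor, J. (2022). Black-box selective inference via bootstrapping. arXiv:2203.14504.

Markovic, J. and Taylor, J. (2016). Bootstrap inference after using multiple queries for model selection. arXiv:1612.07811.

Panigrahi, S. (2018). Carving model-free inference. arXiv:1811.03142.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* 46, 1255–1287.
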